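\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf 1}

\title{Characterizing the Power of Moving Target Defense\\ at Finite Switching Rates on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving Target Defense (MTD) lets a system spend part of its time in an insecure configuration while infections still die out. Han, Lu and Xu maximized this portion of time over a restricted family of Markov strategies. We study the maximum over \emph{all} strategies that switch at average rate at most $r$, in their mean-field model with undirected structures and heterogeneous, symmetric parameters. For two configurations we determine it exactly for every $r$ and show that equally spaced switching is optimal. The proof rests on a new inequality for products of matrix exponentials. For $N$ configurations, the value at unlimited rate is given by a semidefinite program. With the epidemic rates and the stability margin fixed, a finite rate loses $O(\min\{1/r,N/r^2\})$ regardless of the network size, and this order is best possible. For directed structures we obtain upper and lower bounds.
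\end{abstract}

\noindent\textbf{Keywords:} moving target defense, cyber epidemic dynamics, epidemic threshold, switched positive systems

\section{Introduction}

The power of Moving Target Defense (MTD) can be measured by how much exposure it makes tolerable. Han, Lu and Xu \cite{HLX} formalized this as the largest portion of time that a system may spend in an insecure configuration $\C_1$, when MTD can induce configurations $\C_2,\ldots,\C_N$ and the infection must die out. For MTD that changes the attack-defense structure, they optimized within a sufficient condition. This leaves open what the best strategy achieves, and how the answer depends on how often the defender can move. This paper addresses both questions.

\subsection{Our Contributions}

Let $\mu_j$ be the stability margin of $\C_j$, where $\mu_1<0<\mu_N=\max_j\mu_j$. Theorem 5 of \cite{HLX} alternates at random times between $\C_1$ and $\C_N$. The portion $\pi_1$ it tolerates is given by
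\[
\frac{\pi_1}{1-\pi_1}=\frac{a(b-1)}{b(c-a)}\cdot\frac{\mu_N-\delta}{\delta-\mu_1},
\qquad 0<a<1<b<c,\quad 0<\delta\ll1,
\]
and is therefore below $\mu_N/(\mu_N-\mu_1)$. Let $\pi_1^*(r)$ be the supremum over all strategies with at most $r$ switches per unit time on average. We prove the following for \emph{symmetric} instances, which have undirected structures, symmetric edge-dependent infection probabilities, and arbitrary node-dependent cure probabilities.

\begin{itemize}
\item For $N=2$ and every $r>0$, $\pi_1^*(r)$ is the unique solution $\pi\in(0,1)$ of
\[
\rho\big(e^{2(1-\pi)M_2/r}\,e^{2\pi M_1/r}\big)=1,
\]
where $M_j$ is the linearization of $\C_j$ and $\rho$ is the spectral radius (Theorem \ref{thm:two}). No irregular, random or feedback strategy beats equal spacing. The value can be arbitrarily close to $1$ while that of \cite{HLX} is arbitrarily close to $0$.
\item For every $N$, $\pi_1^*(\infty)$ is the value of a semidefinite program, and
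\[
0\le\pi_1^*(\infty)-\pi_1^*(r)\le\frac1{\mu_N}\min\Big\{\frac{4L^2}{r},\frac{35NL^3}{r^2}\Big\},\qquad L=\max_j\|M_j\|
\]
(Theorem \ref{thm:many}). For each $N$, one instance matches this bound up to an absolute constant at all rates $r\ge L/12$ (Theorem \ref{thm:sharp}).
\item For $N=2$, we let the attacker choose when to impose $\C_1$, a question raised in \cite{HLX}. When attacks have bounded length and a minimum separation, and the MTD-induced structure is connected, we find the exact tolerable portion (Theorem \ref{thm:attacker}).
\end{itemize}
We also determine minimum costs (Corollaries \ref{cor:two} and \ref{cor:many}). For directed structures our bounds improve on the value of \cite{HLX} but need not coincide.

\subsection{The Science}

A security metric is most useful when it limits every defense as well as certifying some defense. Since reconfiguration disrupts service, the limit should account for the number of moves. The curve $r\mapsto\pi_1^*(r)$ is such a metric. For two symmetric configurations we show that it is concave, so moving faster has diminishing returns.

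\subsection{Related Work}

Extinction under switching is known to be governed by a Lyapunov exponent \cite{Rami,BS,HLX21}. There are sufficient conditions for randomly switched networks \cite{OP} and numerical methods for the smallest exponent without a rate constraint \cite{GLP}. The value $\mu_N/(\mu_N-\mu_1)$ is reachable by the classical slow-switching argument \cite{Zhai}.

For symmetric systems, the principle that time variation cannot beat the time average goes back at least to \cite{HSV}. It was conjectured for epidemics on temporal networks in \cite{Speidel}. Our formula for $\pi_1^*(\infty)$ is an application of this principle, and the new results concern finite rates. The closest earlier results are the monotonicity in frequency for periodic patch models with symmetric dispersal \cite{LLS}, and the expansions of Monmarch\'e, Schreiber and Strickler \cite{MSS}. For two fixed matrices, the latter give corrections of order $1/r$ for Markov switching and $1/r^2$ for periodic switching. Both works vary the speed of a given signal, whereas we optimize over all signals.

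Cohen, Friedland, Kato and Kelly \cite{CFKK} proved convexity properties and upper bounds for products of Hermitian exponentials. Our Theorem \ref{thm:ineq} is a lower bound, which we have not found in the literature. Its special case with $A$ symmetric, $B$ diagonal and all $a_k$ equal follows from Kingman's theorem \cite{Kingman}. Our proof uses the functional of \cite{DV,FK}, whose symmetric form is familiar in entropic transport \cite{Feydy}. The added step is its convexity in time.

Our random schedules borrow two ideas from Hamiltonian simulation: independent sampling \cite{Campbell}, and random ordering analyzed by counting repeated indices \cite{COS}. Worst-case switching with bounded intervals is studied for general matrices in \cite{PK}.

Section \ref{sec:model} sets up the model. Sections \ref{sec:two} and \ref{sec:many} treat one and many MTD-induced configurations. Section \ref{sec:lim} states limitations, and Section \ref{sec:con} concludes.

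\section{Cyber Epidemic Dynamics Model with a Switching Budget}
\label{sec:model}

\subsection{The Model}

The node set is $\{1,\ldots,n\}$. Configuration $\C_j$ has a loopless attack-defense structure $G_j$, cure probabilities $\beta_{j,v}\in[0,1]$, and infection probabilities $\gamma_{j,vu}\in[0,1]$, which are positive exactly when $(u,v)$ is an edge of $G_j$. A \emph{schedule} is a right-continuous map $\sigma:[0,\infty)\to\{1,\ldots,N\}$ with finitely many switches in each bounded interval. The probability $i_v(t)$ that $v$ is infected obeys
\begin{equation}\label{eq:master}
\frac{di_v}{dt}=\Big(1-\prod_u(1-\gamma_{\sigma(t),vu}\,i_u)\Big)(1-i_v)-\beta_{\sigma(t),v}\,i_v .
\end{equation}
The model of \cite{HLX} is the case where the parameters do not depend on the node or edge.

Let $M_j$ have off-diagonal entries $\gamma_{j,vu}$ and diagonal entries $-\beta_{j,v}$. It is \emph{Metzler}, meaning that its off-diagonal entries are nonnegative. Put $\mu_j=-\lambda_1(M_j)$ and assume $\mu_1<0<\mu_N=\max_j\mu_j$. An instance is \emph{symmetric} if every $M_j$ is symmetric. Table \ref{tab} collects the notation. Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\preceq$.

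\begin{table}[h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|r|p{.72\textwidth}|}
\hline
$\lambda_1,\ \rho,\ \|\cdot\|$ & largest real part of an eigenvalue, spectral radius, 2-norm\\
$M^\sharp$ & $M^\sharp_{vu}=\sqrt{M_{vu}M_{uv}}$ for $u\ne v$, and $M^\sharp_{vv}=M_{vv}$\\
$T_j(t),\ S(t)$ & time spent in $\C_j$, and number of switches, during $[0,t]$\\
$\pi_1(\sigma),\ r(\sigma)$ & portion $\liminf T_1(t)/t$ and rate $\limsup S(t)/t$\\
$\Phi(t)$ & solution of $\dot\Phi=M_{\sigma(t)}\Phi$ with $\Phi(0)=I$\\
$\Lambda(\sigma)$ & $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|$\\
$M(\bp)$ & $\sum_j\pi_jM_j$ for a probability vector $\bp=(\pi_1,\ldots,\pi_N)$\\
\hline
\end{tabular}
\end{table}

\subsection{Measuring the Power of MTD}

Call a schedule \emph{successful} if $i(t)\to0$ from every initial state.

\begin{definition}[power at rate $r$]
For $0<r\le\infty$, $\pi_1^*(r)$ is the supremum of $\pi_1(\sigma)$ over successful schedules with $r(\sigma)\le r$.
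\end{definition}

\begin{definition}[minimum cost]
Let $\C_j$ cost $h_j\ge0$ per unit time and let a switch cost $\kappa\ge0$. Then $\Upsilon(\pi_1)$ is the infimum of $\limsup t^{-1}\big(\sum_jh_jT_j(t)+\kappa S(t)\big)$ over successful schedules with $T_1(t)/t\to\pi_1$.
\end{definition}

We use the following linearization, which needs no ergodicity. Its proof is in the Appendix.

\begin{lemma}\label{lem:lin}
If $\Lambda(\sigma)<0$, then $\sigma$ is successful. If $i(t)\to0$ from some initial state with all entries positive, then $\Lambda(\sigma)\le0$.
\end{lemma}

\noindent\textbf{Remark.} Each run of a random or feedback strategy produces a schedule, and our impossibility proofs use only $\Lambda(\sigma)\le0$. They therefore apply to every run of such a strategy from a positive initial state.

\section{Power of MTD Inducing One Configuration}
\label{sec:two}

In this section $N=2$. The results rest on a general inequality. For symmetric Metzler matrices, where $M^\sharp=M$, it says that equal time steps minimize the spectral radius.

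\begin{theorem}\label{thm:ineq}
Let $A,B$ be Metzler matrices and put $f(a,b)=\log\rho(e^{bB^\sharp}e^{aA^\sharp})$. Then $f$ is convex on $[0,\infty)^2$. For all nonnegative $a_1,\ldots,a_K$ and $b_1,\ldots,b_K$, with averages $\bar a$ and $\bar b$,
\begin{equation}\label{eq:ineq}
\log\rho\big(e^{b_KB}e^{a_KA}\cdots e^{b_1B}e^{a_1A}\big)\ge Kf(\bar a,\bar b).
\end{equation}
\end{theorem}

For a positive probability vector $p$ and a nonnegative matrix $W$ with positive diagonal, define
\begin{equation}\label{eq:cap}
c_p(W)=\inf_{x>0}\sum_vp_v\log\frac{(Wx)_v}{x_v}
=\inf_{x,y>0}\Big[\log y^\top Wx-\sum_vp_v\log\frac{x_vy_v}{p_v}\Big].
\end{equation}
The two expressions agree because $\log y^\top Wx\ge\sum_vp_v\log(y_v(Wx)_v/p_v)$ by Jensen's inequality, with equality at $y_v=p_v/(Wx)_v$.

\begin{lemma}\label{lem:cap}
Let $W,W'$ be nonnegative with positive diagonals, let $M$ be Metzler, and let $t\ge0$.
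\begin{enumerate}
\item[(a)] $c_p(WW')\ge c_p(W)+c_p(W')$ and $c_p(W)\le\log\rho(W)$.
\item[(b)] $c_p(e^{tM})\ge c_p(e^{tM^\sharp})\ge t\sqrt p^{\,\top}M^\sharp\sqrt p$.
\item[(c)] If $W$ is symmetric, $z>0$, and $z_v(Wz)_v$ is proportional to $p_v$, then $c_p(W)=\sum_vp_v\log((Wz)_v/z_v)$.
\item[(d)] If $M$ is symmetric, then $t\mapsto c_p(e^{tM})$ is convex on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the first claim, factor $(WW'x)_v/x_v$ through $(W'x)_v$. For the second, take any $s>\rho(W)$. Then $x=(sI-W)^{-1}\one$ is positive and $Wx\le sx$.

(b) Given $x,y>0$, let $z_v=\sqrt{x_vy_v}$. Pairing the terms $(v,u)$ and $(u,v)$ and using the AM--GM inequality gives $y^\top Wx\ge z^\top W^\sharp z$. Hence $c_p(W)\ge c_p(W^\sharp)$, and for symmetric $W$,
\begin{equation}\label{eq:sym}
c_p(W)=\inf_{z>0}\Big[\log z^\top Wz-\sum_vp_v\log\frac{z_v^2}{p_v}\Big].
\end{equation}
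Next, $(e^{tM})^\sharp\ge e^{tM^\sharp}$. To see this, add a multiple of $I$ so that $M\ge0$, expand the $(v,u)$ and $(u,v)$ entries of $e^{tM}$ over walks, pair each walk with its reversal, and apply Cauchy--Schwarz. Since $c_p$ is entrywise nondecreasing, the first inequality follows.

For the second, let $x(t)$ be a positive solution of $\dot x=M^\sharp x$. Pairing terms again gives
\[
\frac d{dt}\sum_vp_v\log x_v=\sum_{v,u}p_vM^\sharp_{vu}\frac{x_u}{x_v}\ge\sqrt p^{\,\top}M^\sharp\sqrt p ,
\]
and we integrate over $[0,t]$.

(c) The bracket in \eqref{eq:sym} is convex in the variables $\log z_v$. Its partial derivatives $2z_v(Wz)_v/z^\top Wz-2p_v$ vanish at the given $z$. So $z$ is a minimizer, and substitution gives the value.

(d) For $s,t\ge0$ and $x,y>0$, Cauchy--Schwarz gives
\[
y^\top e^{(s+t)M/2}x=\langle e^{tM/2}y,e^{sM/2}x\rangle\le(x^\top e^{sM}x)^{1/2}(y^\top e^{tM}y)^{1/2}.
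\]
Insert this into the last expression of \eqref{eq:cap}. The variables $x$ and $y$ separate, and \eqref{eq:sym} yields
\[
c_p(e^{(s+t)M/2})\le\tfrac12c_p(e^{sM})+\tfrac12c_p(e^{tM}).
\]
By (a) and (b), $c_p(e^{tM})$ lies between $t\sqrt p^{\,\top}M\sqrt p$ and $t\lambda_1(M)$. It is thus midpoint convex, locally bounded and continuous at $0$, and hence convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Both claims pass to limits in $A$ and $B$, so assume that all off-diagonal entries are positive. We first show that
\begin{equation}\label{eq:max}
f(a,b)=\max_p\big[c_p(e^{aA^\sharp})+c_p(e^{bB^\sharp})\big].
\end{equation}
Lemma \ref{lem:cap}(a) gives ``$\ge$'', and the case $a=b=0$ is trivial. Otherwise $P=e^{aA^\sharp}$ and $Q=e^{bB^\sharp}$ are symmetric and $QP$ is positive. Let $x>0$ be the Perron vector of $QP$, with eigenvalue $\varrho$, and put $y=Px$. Then $Qy=\varrho x$. For $p_v=x_vy_v/x^\top y$, both $x_v(Px)_v$ and $y_v(Qy)_v$ are proportional to $p_v$. By Lemma \ref{lem:cap}(c),
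\[
c_p(P)+c_p(Q)=\sum_vp_v\log\frac{y_v}{x_v}+\sum_vp_v\log\frac{\varrho x_v}{y_v}=\log\varrho .
\]
This proves \eqref{eq:max}, and $f$ is convex by Lemma \ref{lem:cap}(d).

Now let $p$ attain \eqref{eq:max} at $(\bar a,\bar b)$. By parts (a), (b) and (d) of the lemma, the left side of \eqref{eq:ineq} is at least
\[
\sum_{k=1}^K\big[c_p(e^{a_kA^\sharp})+c_p(e^{b_kB^\sharp})\big]\ge K\big[c_p(e^{\bar aA^\sharp})+c_p(e^{\bar bB^\sharp})\big]=Kf(\bar a,\bar b).\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} The symmetrization cannot be dropped. For $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $B=A^\top$, we have $\rho(e^{2B}e^{2A})=3+2\sqrt2<(7+3\sqrt5)/2=\rho(e^Be^A)^2$.

\subsection{Characterizing the Power without Cost}

Take $A=M_1$ and $B=M_2$ in the definition of $f$, and put
\[
F(\pi,r)=\frac r2\,f\Big(\frac{2\pi}r,\frac{2(1-\pi)}r\Big),\qquad0\le\pi\le1,\quad 0<r<\infty .
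\]

\begin{theorem}\label{thm:two}
Consider a symmetric instance with $N=2$, and let $0<r<\infty$. Then $\pi_1^*(r)$ is the unique zero of $F(\cdot,r)$ in $(0,1)$. For $0\le\pi<\pi_1^*(r)$, the schedule that alternates time $2\pi/r$ in $\C_1$ with time $2(1-\pi)/r$ in $\C_2$ is successful. The function $r\mapsto\pi_1^*(r)$ is concave, nondecreasing, and at least $\mu_2/(\mu_2-\mu_1)$.
\end{theorem}

\begin{proof}
The function $F$ is the perspective of the convex function $f$, composed with an affine map. It is therefore jointly convex, and it is continuous. Since $F(0,r)=-\mu_2<0<-\mu_1=F(1,r)$, there is a unique zero $\pi_r$, with $F(\cdot,r)$ negative to its left and positive to its right. The stated schedule has rate at most $r$ and $\Lambda=F(\pi,r)$. By Lemma \ref{lem:lin}, it is successful when $\pi<\pi_r$.

Conversely, let $\sigma$ be any schedule with $r(\sigma)\le r$. Put
\[
K(t)=\max\{\lceil rt/2\rceil,\ \lceil S(t)/2\rceil+1\},
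\]
so that $2K(t)/t\to r$. After padding with stays of length zero, $\Phi(t)$ is a product as in \eqref{eq:ineq} with $K(t)$ pairs. Hence
\[
t^{-1}\log\|\Phi(t)\|\ge F\big(T_1(t)/t,\ 2K(t)/t\big).
\]
Letting $t\to\infty$ along times at which $T_1(t)/t\to\pi_1(\sigma)$ gives
\begin{equation}\label{eq:conv}
\Lambda(\sigma)\ge F(\pi_1(\sigma),r).
\end{equation}
If $\sigma$ is successful, then $\Lambda(\sigma)\le0$ and so $\pi_1(\sigma)\le\pi_r$. Thus $\pi_1^*(r)=\pi_r$.

Monotonicity holds by definition. Concavity holds because the set $\{(\pi,r):F(\pi,r)\le0\}$ is convex. Finally, $\|e^{tM_j}\|=e^{-\mu_jt}$ gives $F(\pi,r)\le-\pi\mu_1-(1-\pi)\mu_2$, which implies the last claim.
\end{proof}

The gain over \cite{HLX} can be nearly total. Let $G_1$ and $G_2$ be cliques on disjoint sets of $m+1$ and $m$ nodes. Take common parameters $\gamma\le1/m$ and $\beta=\gamma(m-1+\varepsilon)$ with $0<\varepsilon<1$. The value of \cite{HLX} is below $\mu_2/(\mu_2-\mu_1)=\varepsilon$. Here $F(\pi,r)=\gamma\max\{\pi m,(1-\pi)(m-1)\}-\beta$, so $\pi_1^*(r)>1-1/m$. An example in which the rate matters follows Theorem \ref{thm:sharp}.

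\subsection{Characterizing the Power with Cost}

\begin{corollary}\label{cor:two}
Consider a symmetric instance with $N=2$ and $0\le\pi_1<\sup_{r<\infty}\pi_1^*(r)$. Let $r^*=\inf\{r>0:F(\pi_1,r)<0\}$. Then
$\Upsilon(\pi_1)=\pi_1h_1+(1-\pi_1)h_2+\kappa r^*$.
\end{corollary}

\begin{proof}
The periodic schedules of Theorem \ref{thm:two} approach this cost. Suppose that a successful schedule with portion $\pi_1$ has $r(\sigma)<r'<r''<r^*$ for some $r',r''$. Then $\pi_1^*(r')\ge\pi_1\ge\pi_1^*(r'')$. Being concave and nondecreasing, $\pi_1^*$ equals $\pi_1$ on $[r',\infty)$, which contradicts the hypothesis.
\end{proof}

\subsection{Characterizing the Power when the Attacker Chooses the Timing}

Fix $D,H>0$. Call a schedule \emph{admissible} if each stay in $\C_1$ lasts at most $D$ and consecutive stays in $\C_1$ are at least $H$ apart. One may view $D$ as the defender's reaction time and $H$ as the time needed to prepare a new attack.

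\begin{theorem}\label{thm:attacker}
Consider a symmetric instance with $N=2$. If $f(D,H)<0$, every admissible schedule is successful. If $f(D,H)\ge0$, every admissible schedule with
\[
\limsup_{t\to\infty}\frac{T_1(t)}t<\pi^\dagger:=\frac{\mu_2D}{f(D,H)+\mu_2(D+H)}
\]
is successful. If $f(D,H)>0$ and $G_2$ is connected, then $\pi^\dagger$ cannot be replaced by a larger number.
\end{theorem}

\begin{proof}
Let $\tilde M_j=M_j+\mu_2I$, so that $\|e^{s\tilde M_2}\|=1$ for $s\ge0$. Put
\[
\tilde f(a,b)=f(a,b)+\mu_2(a+b)=2\log\|e^{b\tilde M_2/2}e^{a\tilde M_1/2}\|,\qquad g=\tilde f(D,H).
\]
The function $\tilde f$ is nonincreasing in $b$, convex in $a$, and zero at $a=0$. Hence $\tilde f(a,b)\le ag/D$ for $a\le D$ and $b\ge H$.

Cut $e^{\mu_2t}\Phi(t)$ at the midpoints of all stays within $[0,t]$, from the first stay in $\C_1$ to the last. Each inner factor is $e^{b\tilde M_2/2}e^{a\tilde M_1/2}$ or its transpose, with $a\le D$ and $b\ge H$. The two outer factors have bounded norm. Every stay in $\C_1$ other than the first and last occurs in two inner factors. Therefore
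\[
\log\|\Phi(t)\|\le-\mu_2t+gT_1(t)/D+O(1).
\]
Since $\limsup T_1(t)/t\le D/(D+H)$, the first two claims follow from Lemma \ref{lem:lin}.

For the last claim, take any $\pi\in(\pi^\dagger,D/(D+H))$ and write $\pi=D/(D+H+s)$ with $s>0$. Let one period consist of $k$ rounds of time $D$ in $\C_1$ and time $H$ in $\C_2$, followed by time $sk$ in $\C_2$. This schedule is admissible and has portion $\pi$. As $G_2$ is connected, $e^{sk\tilde M_2}$ tends to a positive matrix, so its entries exceed some $c>0$ for large $k$. With $W=e^{H\tilde M_2}e^{D\tilde M_1}$,
\[
\rho(e^{sk\tilde M_2}W^k)\ge\rho(c\one\one^\top W^k)=c\one^\top W^k\one\ge ce^{gk}.
\]
Thus $\Lambda\ge-\mu_2+(g+k^{-1}\log c)\pi/D$, which is positive for large $k$. By Lemma \ref{lem:lin}, the schedule is not successful.
\end{proof}

\section{Power of MTD Inducing Many Configurations}
\label{sec:many}

We first show how closely a finite rate can imitate a mixture of configurations. This result needs no symmetry. Put $L=\max_j\|M_j\|$ and
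\[
\omega(\bp)=\lambda_1\Big(\frac{M(\bp)+M(\bp)^\top}2\Big),\qquad
\Delta(r)=\min\Big\{\frac{4L^2}r,\frac{35NL^3}{r^2}\Big\}.
\]

\begin{theorem}\label{thm:random}
For every instance, every probability vector $\bp$ and every $0<r<\infty$, there is a random schedule that almost surely has $r(\sigma)\le r$, $T_j(t)/t\to\pi_j$ for all $j$, and $\Lambda(\sigma)\le\omega(\bp)+\Delta(r)$.
\end{theorem}

\begin{proof}
Write $\omega=\omega(\bp)$ and note that $\omega\ge-L$. We use independent, identically distributed blocks of a fixed length $\tau$, whose transition matrix $W$ satisfies
\begin{equation}\label{eq:block}
\mathbb E[W^\top W]\preceq e^{2\tau(\omega+\Delta(r))}I.
\end{equation}
Independence then gives $\mathbb E\|\Phi(k\tau)\|^2\le ne^{2k\tau(\omega+\Delta(r))}$. Markov's inequality and the Borel--Cantelli lemma give the bound on $\Lambda$.

\emph{Case 1: $r<35NL/4$, so that $\Delta(r)=4L^2/r$.} Let $\tau=1/r$ and spend the block in one configuration drawn from $\bp$. The portions converge by the law of large numbers. If $2\tau L\le1$, Taylor expansion gives
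\[
\mathbb E[W^\top W]\preceq\big(1+2\tau\omega+(e^{2\tau L}-1-2\tau L)\big)I\preceq(1+2\tau\omega+4\tau^2L^2)I.
\]
If $2\tau L>1$, we use $\|W\|^2\le e^{2\tau L}$ and $L\le\omega+2L\le\omega+4\tau L^2$. Either way \eqref{eq:block} holds.

\emph{Case 2: $r\ge35NL/4$, so that $\Delta(r)=35NL^3/r^2$.} Let $\tau=2N/r$ and $\theta=L\tau\le1/4$. Split the time $\pi_j\tau$ allotted to $\C_j$ into $\lceil N\pi_j\rceil$ equal pieces, and run all pieces in uniformly random order. There are at most $2N$ pieces, so the rate is at most $r$. Piece $k$ has length $t_k\le\tau/N$ and some configuration $j(k)$. Put $X_k=t_kM_{j(k)}$ and $x_k=Lt_k$. Then
\[
\|X_k\|\le x_k,\qquad\sum_kx_k=\theta,\qquad\sum_kx_k^2\le\theta^2/N,\qquad X:=\sum_kX_k=\tau M(\bp).
\]
For a word $w$ in the piece indices, let $X_w$ and $x_w$ be the corresponding products. Expanding the exponentials gives
\[
\mathbb E[W^\top W]=\sum_{w,w'}\alpha(w,w')X_w^\top X_{w'},\qquad
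e^{X^\top}e^X=\sum_{w,w'}\alpha_0(w,w')X_w^\top X_{w'},
\]
where $\alpha\ge0$ and $\alpha_0(w,w')=1/(|w|!\,|w'|!)$.

If the concatenation $ww'$ has no repeated index, then $\alpha=\alpha_0$, because the orders induced on disjoint sets of pieces are independent and uniform. The coefficients also agree when $ww'=kk$: both equal $1$ if $w=w'=k$, and $1/2$ otherwise. So only words with a repeated index and of length $d\ge3$ contribute to the difference.

Replacing each $X_k$ by the scalar $x_k$ makes the two series equal in each degree. Hence the sum of $\alpha\,x_wx_{w'}$ over pairs of total length $d$ with a repeated index equals the same sum for $\alpha_0$. A union bound over the two repeated positions bounds the latter by
\[
\frac{2^d}{d!}\binom d2\theta^{d-2}\sum_kx_k^2\le\frac{(2\theta)^d}{2N(d-2)!}.
\]
Adding the contributions of both series over $d\ge3$ gives
\[
\big\|\mathbb E[W^\top W]-e^{X^\top}e^X\big\|\le4\theta^2(e^{2\theta}-1)/N.
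\]
We have $\|e^X\|^2\le e^{2\tau\omega}$ and $e^{-2\tau\omega}\le e^{2\theta}$. By convexity, $e^{2\theta}(e^{2\theta}-1)\le4(e-\sqrt e)\theta\le4.3\,\theta$ on $[0,1/4]$. Consequently
\[
\|\mathbb E[W^\top W]\|\le e^{2\tau\omega}(1+17.2\,\theta^3/N)\le\exp\big(2\tau(\omega+34.4\,NL^3/r^2)\big),
\]
which proves \eqref{eq:block}.
\end{proof}

\subsection{Characterizing the Power without Cost}

\begin{theorem}\label{thm:many}
For every symmetric instance,
\begin{equation}\label{eq:sdp}
\pi_1^*(\infty)=\max\Big\{\pi_1:\ \bp\ge0,\ \sum_j\pi_j=1,\ M(\bp)\preceq0\Big\}.
\end{equation}
Moreover, $(1-\Delta(r)/\mu_N)\,\pi_1^*(\infty)\le\pi_1^*(r)\le\pi_1^*(\infty)$ for $0<r<\infty$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:cap}(a) and (b) to the factors of $\Phi(t)$ and take the supremum over $p$. A symmetric Metzler matrix has a nonnegative top eigenvector, so
\begin{equation}\label{eq:avg}
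\log\|\Phi(t)\|\ge\lambda_1\Big(\sum_jT_j(t)M_j^\sharp\Big).
\end{equation}
For a successful schedule, every limit point of $(T_j(t)/t)_j$ is therefore feasible in \eqref{eq:sdp}. This proves ``$\le$'' in \eqref{eq:sdp}.

Let $\hat\bp$ be a maximizer in \eqref{eq:sdp}, and let $\mathbf e_N$ be the $N$th unit vector. For $0\le s\le1$, the vector $\bp^s=(1-s)\hat\bp+s\mathbf e_N$ satisfies $M(\bp^s)\preceq-s\mu_NI$. If $s>\Delta(r)/\mu_N$, Theorem \ref{thm:random} and Lemma \ref{lem:lin} give a successful schedule with portion $(1-s)\hat\pi_1$. Hence $\pi_1^*(r)\ge(1-\Delta(r)/\mu_N)\hat\pi_1$, which also holds trivially when $\Delta(r)\ge\mu_N$. Letting $r\to\infty$ gives equality in \eqref{eq:sdp}.
\end{proof}

Both terms of $\Delta(r)$ have the right order, even in the setting of \cite{HLX} with unweighted graphs and fixed parameters. The proof is in the Appendix.

\begin{theorem}\label{thm:sharp}
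Let $N\ge2$, $0<\gamma\le1/2$ and $\beta=2\gamma$. Take a core of four nodes and layers $2,\ldots,N$ of four nodes each. Let $G_1$ be the clique on the core, and let $G_j$ be a perfect matching between the core and layer $j$. Then $L=3\gamma$ and $-\mu_1=\mu_2=\cdots=\mu_N=\gamma$. For all finite $r\ge\gamma/4$,
\[
\frac1{4608}\le\frac{\pi_1^*(\infty)-\pi_1^*(r)}{\min\{\gamma/r,\ N\gamma^2/r^2\}}\le945 .
\]
\end{theorem}

For $N=2$ this instance reduces to $2\times2$ matrices, and the equation $F(\pi,r)=0$ becomes
\[
\cosh(3a/2)\cosh b=\cosh(a/2+2b),\qquad a=2\gamma\pi/r,\quad b=2\gamma(1-\pi)/r.
\]
The power rises from $1/2$ as $r\to0$, through about $0.621$ at $r=\gamma$, to $\sqrt7-2\approx0.646$. The value of \cite{HLX} is below $1/2$.

\medskip
\noindent\textbf{Remark (directed structures).} The proofs of \eqref{eq:conv} and \eqref{eq:avg} do not use symmetry. So for any instance, $\pi_1^*(r)$ is at most the value of \eqref{eq:sdp} with each $M_j$ replaced by $M_j^\sharp$. For $N=2$ it is also at most $\max\{\pi:F(\pi,r)\le0\}$.

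In the other direction, Theorem \ref{thm:random} gives $\pi_1^*(r)\ge\pi_1$ whenever $\omega(\bp)+\Delta(r)<0$. Also $\|e^{tM_j}\|=e^{-\mu_jt+o(t)}$, so alternating between $\C_1$ and $\C_N$ with a long period, as in \cite{Zhai}, gives $\pi_1^*(r)\ge\mu_N/(\mu_N-\mu_1)$ for all $r>0$.

\subsection{Characterizing the Power with Cost}

\begin{corollary}\label{cor:many}
Consider a symmetric instance with $\kappa=0$ and $0\le\pi_1<\pi_1^*(\infty)$. Then $\Upsilon(\pi_1)$ is the minimum of $\sum_jh_j\pi_j$ over probability vectors $\bp$ that have first entry $\pi_1$ and satisfy $M(\bp)\preceq0$.
\end{corollary}

\begin{proof}
By \eqref{eq:avg}, every limit point of the portions of a successful schedule with $T_1(t)/t\to\pi_1$ is feasible. This gives the lower bound. For $s=1-\pi_1/\hat\pi_1$, the vector $\bp^s$ is feasible and $\omega(\bp^s)<0$. Mixing it with a minimizer gives feasible vectors with $\omega<0$ whose costs approach the minimum. Theorem \ref{thm:random} with large $r$ realizes each of them by a successful schedule.
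\end{proof}

\subsection{Algorithm for Launching MTD under a Switching Budget}

Algorithm \ref{alg} collects the constructions. For $N=2$ it succeeds for every $\pi_1<\pi_1^*(r)$. For $N\ge3$ it succeeds almost surely for every $\pi_1<(1-\Delta(r)/\mu_N)\pi_1^*(\infty)$. It solves at most one semidefinite program and never observes the infection state.

\begin{algorithm}[h]
\caption{Launching MTD at rate at most $r$}\label{alg}
INPUT: symmetric configurations $\C_1,\ldots,\C_N$, rate $r$, portion $\pi_1\ge0$ in the range above\\
OUTPUT: MTD schedule
\begin{algorithmic}[1]
\IF{$N=2$}
\STATE Repeat: stay in $\C_1$ for time $2\pi_1/r$, then in $\C_2$ for time $2(1-\pi_1)/r$
\ELSE
\STATE Solve \eqref{eq:sdp} for $\hat\bp$; set $s=1-\pi_1/\hat\pi_1$ and $\bp=(1-s)\hat\bp+s\mathbf e_N$
\IF{$r<35NL/4$}
\STATE Repeat: draw $j$ from $\bp$ and stay in $\C_j$ for time $1/r$
\ELSE
\STATE For each $j$, split time $2N\pi_j/r$ in $\C_j$ into $\lceil N\pi_j\rceil$ equal pieces
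\STATE Repeat: run all pieces in a fresh uniformly random order
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Limitations of the Results}
\label{sec:lim}

First, the exact results require symmetry. For directed structures we prove only bounds.

Second, for $N\ge3$ and finite $r$, we determine the worst-case loss up to a constant factor. We do not determine $\pi_1^*(r)$ for each instance.

Third, all results concern the mean-field equation \eqref{eq:master}, and we do not decide whether the suprema are attained.

\section{Conclusion}
\label{sec:con}

On symmetric instances with one MTD-induced configuration, equally spaced switching is optimal at every rate, and a single spectral equation gives the power of MTD. With $N$ configurations, the worst-case price of a finite rate has order $\min\{1/r,N/r^2\}$ for fixed epidemic rates and margin, independently of the network size. An exact finite-rate characterization for three or more configurations remains open.

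\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
The cube $[0,1]^n$ is invariant under \eqref{eq:master}, and on it $di/dt\le M_{\sigma(t)}i$. Transition matrices of Metzler systems are nonnegative, so $i(t)\le\Phi(t)i(0)$. This proves the first claim.

For the second, we omit the index $\sigma(t)$. The solution stays positive because $di_v/dt\ge-i_v$. Fix $\delta\in(0,1)$ and choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^{1-\delta}2^\delta\ge1$. For $s=\sum_u\gamma_{vu}i_u$, we have
\[
1-\prod_u(1-\gamma_{vu}i_u)\ge1-e^{-s}\ge s(1-s).
\]
Since $i(t)\to0$, there is $t_0$ after which $di_v/dt\ge(1-\varepsilon)\sum_u\gamma_{vu}i_u-\beta_vi_v$ for all $v$.

Let $y$ solve $\dot y_v=2\sum_u\gamma_{vu}y_u-\beta_vy_v$ with $y(t_0)=\one$. Then $0<y_v(t)\le e^{2nt}$ for $t\ge t_0$. For $z_v=i_v^{1-\delta}y_v^\delta$, the weighted AM--GM inequality gives
\[
\frac{\dot z_v}{z_v}\ge-\beta_v+\sum_u\gamma_{vu}\Big[(1-\delta)(1-\varepsilon)\frac{i_u}{i_v}+2\delta\frac{y_u}{y_v}\Big]\ge-\beta_v+\sum_u\gamma_{vu}\frac{z_u}{z_v}.
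\]
Thus $\dot z\ge M_{\sigma(t)}z$, and so $\Phi(t)\Phi(t_0)^{-1}z(t_0)\le z(t)\le e^{2n\delta t}\one$. The matrix $\Phi(t)\Phi(t_0)^{-1}$ is nonnegative and $z(t_0)>0$, so $\Lambda(\sigma)\le2n\delta$. Now let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The adjacency eigenvalues of $G_1$ are $3,-1,0$. Those of $G_j$ are $\pm1$ and possibly $0$. This gives $L$ and the $\mu_j$, and the upper bound follows from Theorem \ref{thm:many}.

For the lower bound, rescale time in the linear system so that $\gamma=1$ and $r\ge1/4$. On vectors that equal $x_0$ on the core and $x_j$ on layer $j$, the linear system is
\[
\text{in }\C_1:\ \ \dot x_0=x_0;\qquad\qquad\text{in }\C_j:\ \ \dot x_0=x_j-2x_0,\ \ \dot x_j=x_0-2x_j,
\]
with $\dot x_k=-2x_k$ for every other layer $k$. Let $q=N-1$, and let $\pi_0\in(1/2,2/3)$ solve
\[
3\pi_0-2+\frac{(1-\pi_0)^2}{2q}=0.
\]
Such a root exists because the left side changes sign on that interval. Put $\varepsilon=(1-\pi_0)/(2q)$, so that $\varepsilon\le1/(2N)\le1/4$. For $\bp=(\pi_0,2\varepsilon,\ldots,2\varepsilon)$, the positive vector with $x_0=1$ and $x_j=\varepsilon$ lies in the kernel of $M(\bp)$. Hence $\lambda_1(M(\bp))=0$, and $\pi_1^*(\infty)\ge\pi_0$ by \eqref{eq:sdp}.

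Let $\sigma$ be successful, with rate at most $r$ and portion $\pi$. Along a positive solution of the linear system, define $U=\log x_0+\varepsilon^2\sum_{j\ge2}\log x_j$. During a stay in $\C_j$ with $j\ge2$, the ratio $y=x_j/x_0$ satisfies $\dot y=1-y^2$. Also,
\[
\dot U=-2(1+q\varepsilon^2)+\begin{cases}3&\text{in }\C_1,\\ 2\varepsilon+(y-\varepsilon)^2/y&\text{in }\C_j.\end{cases}
\]
Let $R(t)\ge0$ be the integral of $(y-\varepsilon)^2/y$ over the time in $[0,t]$ spent outside $\C_1$. The choice of $\pi_0$ and $\varepsilon$ gives $2(1+q\varepsilon^2)=3\pi_0+2\varepsilon(1-\pi_0)$, and therefore
\begin{equation}\label{eq:U}
U(t)-U(0)=(3-2\varepsilon)(T_1(t)-\pi_0t)+R(t).
\end{equation}
Since $\Lambda(\sigma)\le0$, we have $\limsup U(t)/t\le0$. In particular $\pi\le\pi_0<2/3$.

Put $\eta=1/(16r)\le1/4$. In the band $|y-\varepsilon|\le\eta$ we have $y\le1/2$, so $\dot y\ge3/4$. Within one stay $y$ is monotone, so it spends time at most $8\eta/3=1/(6r)$ in the band. Outside the band, $(y-\varepsilon)^2/y\ge\eta^2/(\varepsilon+\eta)$. It follows that
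\[
R(t)\ge\Big(t-T_1(t)-\frac{S(t)+1}{6r}\Big)\frac{\eta^2}{\varepsilon+\eta}.
\]
Divide \eqref{eq:U} by $t$ and let $t\to\infty$ along times at which $T_1(t)/t\to\pi$. This gives
\[
3(\pi_0-\pi)\ge\Big(\frac13-\frac16\Big)\frac{\eta^2}{\varepsilon+\eta}\ge\frac1{12}\min\Big\{\eta,\frac{\eta^2}\varepsilon\Big\}\ge\frac1{1536}\min\Big\{\frac1r,\frac N{r^2}\Big\}.
\]
Taking the supremum of $\pi$ over such schedules proves the lower bound.
\end{proof}

\end{document}
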